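# A short proof of finite-time distributed projection for compact convex sets with a common interior point

Claude

*Autonomous unpublished manuscript*

Dear editor,

Discontinuous feedback allows a network of agents to agree exactly after a finite time. Cortés [1] obtained such protocols from signed and normalized gradient flows. Lin et al. [2] combined finite-time consensus with optimization over a common constraint set. When each agent knows only its own convex set, the goal is to agree on a point of the intersection. Nedić et al. [3] achieved this asymptotically in discrete time, and Shi et al. [4] did so in continuous time. Yang et al. [5] proposed a protocol made of a signum term and a normalized projection term with gain $\alpha$. Their theorem states that $N$ agents on a connected undirected graph reach the goal in finite time if $\alpha>N$ and the sets are compact and convex with a common interior point. Their argument, the only one known to us, uses $N$ Lyapunov functions to bring the agents into their own sets and then another to bring them together.

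This letter proves the theorem in a single stage, using two classical ideas. The first is that a point close to every set can be moved into the intersection by a small contraction toward a common interior point. This goes back to Gubin et al. [6], and Nedić et al. [3, Lemma 2] applied it to constrained consensus. The second is that linear growth of a penalty away from the solution set forces finite convergence. Burke and Ferris [7] studied this property under the name of weak sharp minima. Chong et al. [8] and Forti et al. [9] proved related finite-time results for nonsmooth penalty flows.

Our contribution is to apply these ideas to the protocol of [5], with the distance to the set of feasible consensus states as the only Lyapunov function. The two terms of the protocol never have to be compared, so under the same assumptions on the graph and the sets, the proof covers every $\alpha>0$ and bounds the settling time explicitly. It consists of two inequalities and one integration, all carried out below.

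*Problem formulation and main result.* Consider $N\geqslant 2$ agents with states $x_i(t)\in\mathbb{R}^n$ and dynamics

$$\dot x_i(t)=u_i(x(t)),\qquad i=1,\ldots,N, \tag{1}$$

where $x=(x_1,\ldots,x_N)\in\mathbb{R}^{Nn}$. They communicate over a fixed undirected graph $\mathcal G$ with edge set $\mathcal E$, and $N_i$ is the set of neighbors of $i$. Agent $i$ knows a compact convex set $X_i\subset\mathbb{R}^n$. The agents must agree on a point of

$$X=\bigcap_{i=1}^N X_i. \tag{2}$$

As in [5], $X$ is assumed to have non-empty interior. Thus $X$ contains a closed ball of some radius $r>0$ and lies in a concentric ball of some radius $R$.

Let $\|\cdot\|$ be the Euclidean norm, $P_{X_i}$ the projection onto $X_i$, and $d_i(v)=\|v-P_{X_i}(v)\|$. The protocol of [5] is

$$u_i(x)=-\sum_{j\in N_i}\operatorname{sgn}(x_i-x_j)-\alpha\,\frac{x_i-P_{X_i}(x_i)}{d_i(x_i)}, \tag{3}$$

where the fraction is read as $0$ if $x_i\in X_i$. The signum acts componentwise, so $v^{\mathrm T}\operatorname{sgn}(v)=\|v\|_1\geqslant\|v\|$.

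Solutions are understood in the sense of Filippov, again as in [5]. Since $u=(u_1,\ldots,u_N)$ is bounded and measurable, a solution on $[t_0,\infty)$ exists for every initial state [10, §7]. By definition, every solution is Lipschitz and, for almost all $t$, satisfies

$$\dot x(t)\in\overline{\operatorname{co}}\,\{u(y):\|y-x(t)\|<\varepsilon\}\quad\text{for all }\varepsilon>0, \tag{4}$$

where $\overline{\operatorname{co}}$ denotes the closed convex hull.

For $p\in\mathbb{R}^n$, write $\mathbf p=(p,\ldots,p)\in\mathbb{R}^{Nn}$. Set

$$V(x)=\min_{p\in X}\|x-\mathbf p\|,\qquad C=\sqrt N\left(1+\frac Rr\right),\qquad \beta=\min\{1,\alpha\}.$$

**Theorem 1.** Let $\mathcal G$ be undirected and connected, let the sets $X_i$ be compact and convex, and let $X$ have non-empty interior. For every $\alpha>0$ (in particular, for $\alpha>N$) and every Filippov solution of (1) with (3), there is a point $x^*\in X$ such that

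$$x_1(t)=\cdots=x_N(t)=x^*\quad\text{for all }t\geqslant T:=t_0+\frac{C}{\beta}\,V(x(t_0)).$$

*Proof.* Place the origin at the center of the two balls, so that $rB\subset X\subset RB$, where $B$ is the closed unit ball. Define the continuous residual

$$\delta=\delta(x)=\max_i\big(\|x_1-x_i\|+d_i(x_i)\big).$$

First, we bound $V$ by $\delta$. The point $x_1$ is within distance $\delta$ of every $X_i$, so by convexity

$$x_1\in X_i+\delta B\subset X_i+\frac{\delta}{r}X_i=\left(1+\frac\delta r\right)X_i\quad\text{for all }i.$$

Hence $q=x_1/(1+\delta/r)$ belongs to $X$, and $\|x_1-q\|=\delta\|q\|/r\leqslant\delta R/r$. Every $x_i$ is therefore within distance $(1+R/r)\delta$ of $q$, which gives

$$V(x)\leqslant C\delta(x). \tag{5}$$

Next, we bound the rate of approach to an arbitrary $p\in X$. The projection inequality $(P_{X_i}(x_i)-p)^{\mathrm T}(x_i-P_{X_i}(x_i))\geqslant0$ gives $(x_i-p)^{\mathrm T}(x_i-P_{X_i}(x_i))\geqslant d_i(x_i)^2$. Using this and pairing the two signum terms of each edge, we obtain

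$$(x-\mathbf p)^{\mathrm T}u(x)\leqslant-\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|-\alpha\sum_{i=1}^N d_i(x_i)\leqslant-\beta\delta(x). \tag{6}$$

The last step is the triangle inequality along a path from vertex $1$ to a vertex attaining the maximum in $\delta$. Applying (6) at a state $y$ gives $(x-\mathbf p)^{\mathrm T}u(y)\leqslant-\beta\delta(y)+\|x-y\|\sup\|u\|$, and the right side tends to $-\beta\delta(x)$ as $y\to x$. Linear inequalities are preserved by closed convex hulls, so whenever (4) holds,

$$(x(t)-\mathbf p)^{\mathrm T}\dot x(t)\leqslant-\beta\delta(x(t))\quad\text{for all }p\in X. \tag{7}$$

Finally, we combine (5) and (7). Since $V$ is the distance to a set, $V(x(t))$ is Lipschitz in $t$. Take a time $t$ at which it is positive and differentiable and (4) holds, and let $p$ attain the minimum in $V(x(t))$. The function $s\mapsto\|x(s)-\mathbf p\|-V(x(s))$ is nonnegative and vanishes at $s=t$, so its derivative there is zero. Thus

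$$\frac{\mathrm d}{\mathrm dt}V(x(t))=\frac{(x(t)-\mathbf p)^{\mathrm T}\dot x(t)}{V(x(t))}\leqslant-\frac{\beta}{C}. \tag{8}$$

This holds almost everywhere while $V(x(t))>0$, so integration shows that $V(x(t_1))=0$ for some $t_1\in[t_0,T]$. At time $t_1$ all agents are at one point $x^*\in X$. By (7) with $p=x^*$, the sum $\sum_i\|x_i(t)-x^*\|^2$ is nonincreasing, so they stay there. $\square$

**Remark 1.** The proof avoids two steps of [5] that do not hold as written. Inequality (5) of [5] bounds the signum sum by $N$, although its Euclidean norm can equal $|N_i|\sqrt n$. Equation (6) of [5] drops the projection term once $x_i\in X_i$, although that term still acts on a Filippov solution sliding along the boundary of $X_i$ (see Remark 2). Theorem 1 confirms that the conclusion of [5] is nevertheless correct in every dimension. Our proof is unchanged if $\operatorname{sgn}(v)$ is read as $v/\|v\|$, with $\operatorname{sgn}(0)=0$.

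**Remark 2.** The interior point enters our proof through (5). The argument in [5] never invokes it, but it cannot be replaced by the assumption $X\neq\emptyset$. Take $N=n=2$, $\alpha\geqslant1$ and $0<h\leqslant1$, and let $X_1,X_2$ be the closed unit discs centered at $(0,h)$ and $(0,-h)$. For $t\geqslant0$ with $\tanh t<h$, put

$$x_{1,2}(t)=\big(\operatorname{sech}t,\ \pm(h-\tanh t)\big).$$

Each agent lies on the boundary of its own disc, with outer unit normal $\nu_{1,2}=(\operatorname{sech}t,\mp\tanh t)$, and

$$\dot x_{1,2}(t)=\mp(0,1)-(\tanh t)\,\nu_{1,2}.$$

For each $\sigma\in\{-1,1\}$, there are open sets of states arbitrarily near $x(t)$ on which $\operatorname{sgn}(x_1-x_2)=(\sigma,1)$ and both agents are inside their discs. The same is true with both agents outside. Hence the Filippov set at $x(t)$ contains the four velocities with components $\mp(\sigma,1)-\lambda\nu_{1,2}$, where $\lambda\in\{0,\alpha\}$. Since $0\leqslant\tanh t\leqslant\alpha$, their convex hull contains $\dot x(t)$, so $x(t)$ is a Filippov solution.

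For $h<1$, the hypotheses of Theorem 1 hold, and the projection term acts until the agents meet, even though each remains in its own set. For $h=1$, we have $X=\{0\}$, and the agents never meet.
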